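# A short proof of fast and strong convergence for primal-dual dynamical systems with implicit Hessian damping and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, He and Xiao (arXiv:2506.19545) obtained fast rates and minimum-norm convergence for a primal-dual dynamical system with implicit Hessian damping and Tikhonov regularization. We give a short, self-contained proof of all three of their convergence theorems under the same hypotheses. After one coefficient of the energy is changed, the gradient-velocity terms and the primal-dual coupling cancel exactly. A single differential inequality, used at two values of a parameter, then yields both the rates and the strong convergence. The same inequality removes the ball condition from the strong convergence theorem when the scaling and the regularization are powers of $t$.

**Keywords:** Linearly constrained convex optimization; Implicit Hessian damping; Tikhonov regularization; Lyapunov analysis

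## 1. Introduction

### 1.1. Problem statement

We are given real Hilbert spaces $\mathcal X,\mathcal Y$, a convex $\mathcal C^1$ function $f:\mathcal X\to\mathbb R$, a bounded linear operator $A:\mathcal X\to\mathcal Y$ and a vector $b\in\mathcal Y$. The problem is

$$
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax=b, \tag{1.1}
$$

and $S$ is its solution set. For a penalty parameter $\rho>0$, put

$$
\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle,\qquad
\mathcal L_\rho(x,\lambda)=\mathcal L(x,\lambda)+\frac\rho2\|Ax-b\|^2 .
$$

The set $\Omega$ of saddle points of $\mathcal L$ is assumed to be nonempty.

Li, He and Xiao [8] attached to (1.1) the dynamical system (2.1) below. They proved fast rates without regularization, fast rates with regularization, and strong convergence to the element of $S$ of least norm [8, Theorems 1–3]. Our aim is a simpler proof of these three theorems.

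### 1.2. Related works

The equation $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$ was introduced by Su et al. [12] as a model of Nesterov's method. The quadratic part of our energy descends from that paper and from Attouch et al. [3]. Zeng et al. [13] carried the model over to (1.1).

The main extra difficulty in the constrained case is the $\mathcal O(1/t^2)$ bound on the feasibility violation. Boţ and Nguyen [6] obtained it by estimating a family of energies indexed by a ball of multipliers, and [8] follows this route. For a system with a first-order dual equation, He et al. [7] instead integrated the dual equation and applied a lemma on integral inequalities. Our Lemma 2 uses their idea, with a maximum argument in place of that lemma.

#### 1.2.1. The role of the Hessian damping

Alecsa et al. [2] evaluate the gradient at an extrapolated point $x+\beta(t)\dot x$. This puts a gradient-velocity product into the derivative of the energy. They write down the condition for its coefficient to vanish [2, equation (18) of the arXiv version], and meet it by replacing the weight $t^2$ of the objective with a rational function.

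The dual equation of (2.1), however, is matched to the weight $t^2$. In [8] the product is retained and estimated by Young's inequality with fractional powers of $t$, with separate cases for the extrapolation parameters. The later analysis of a mixed-order system by Li et al. [11] uses the same Young estimate and the same family of multipliers. We return to the cancellation condition of [2] and solve it for the weight of the kinetic energy. The solution is a quadratic polynomial, and it fits the dual equation exactly.

#### 1.2.2. The role of the Tikhonov regularization

Attouch et al. [4] proved minimum-norm convergence by distinguishing three positions of the trajectory relative to the ball $B(0,\|x^*\|)$, where $x^*$ is the minimum-norm solution. Inside the ball they use weak compactness. Outside it they compare the trajectory with the curve of Tikhonov minimizers. This scheme was adapted in [1, 5, 14] and in [8]. We keep its compactness step but do not need the curve.

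For different systems, the condition that the trajectory eventually stays on one side of the ball has recently been removed [9, 10]. In particular, Li, He and Xiao [9] treat the unconstrained equation without Hessian damping, and they also avoid the Tikhonov curve. The lower bound $\liminf\|x(t)\|\ge\|x^*\|$ used in our Corollary 1 plays a similar role in the proof of [9, Theorem 3.3].

### 1.3. Main contributions

Theorems 1–3 below contain the theorems of [8] with the same numbers. Their proofs use only calculus and basic facts about convexity and weak convergence.

**(a)** The energy is differentiated along the system once, at one saddle point. The computation consists of three relations whose mixed terms add up to zero (Lemma 1). No gradient-velocity term has to be estimated, no cases are distinguished for the extrapolation parameters, and no family of multipliers is needed.

**(b)** The regularization is handled by one inequality with a level parameter $\ell$ (Lemma 3). The value $\ell=0$ gives the rates, and $\ell=\|x^*\|^2$ gives strong convergence. Letting $\ell\uparrow\|x^*\|^2$ gives a further result, not contained in [8], in which the ball condition is absent.

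### 1.4. Organization

Section 2 contains the energy computation and the rates without regularization. Section 3 treats the regularized system, first its rates and then its strong convergence. Section 4 concludes.

## 2. Primal-dual dynamical system with implicit Hessian damping

We usually omit the argument $t\ge t_0>0$. Put

$$
c=\frac{2\alpha}3,\qquad \beta(t)=\gamma+\frac{\beta_0}t,\qquad \eta=\frac{3t\dot\beta-\alpha\beta}{2\alpha},
$$

$$
\hat x=x+\beta\dot x,\qquad (\bar x,\bar\lambda)=(x,\lambda)+\frac tc(\dot x,\dot\lambda),\qquad g=\nabla_x\mathcal L_\rho(\hat x,\bar\lambda).
$$

The system of [8] is

$$
\begin{cases}
\ddot x+\dfrac\alpha t\dot x+\xi\,(g+\epsilon x)=0,\\[2mm]
\ddot\lambda+\dfrac\alpha t\dot\lambda-\xi\Big(A\bar x-b+\eta A\dot x-\dfrac tc\,\xi\beta A(g+\epsilon x)\Big)=0,
\end{cases} \tag{2.1}
$$

where $\xi>0$ and $\epsilon\ge0$ are continuous functions of $t$. The unregularized system is the case $\epsilon\equiv0$. We keep $\epsilon$ in Lemmas 1 and 2 so that they also serve in Section 3.

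A *trajectory* is a solution of (2.1) on $[t_0,+\infty)$. It is of class $\mathcal C^2$, because (2.1) expresses the accelerations as continuous functions. As in [8], the theorems concern an arbitrary trajectory, so the question of existence does not enter the proofs.

**Assumption 2.1.** We have $\alpha>3$. Either $\gamma>0$ and $\beta_0\in\mathbb R$, or $\gamma=0$ and $\beta_0\ge0$. The function $\xi$ is differentiable, and for some $\delta>0$,

$$
2+\frac{t\dot\xi}{\xi}\le c-\delta\qquad\text{for all large }t. \tag{2.2}
$$

In particular, $\beta$ is bounded and eventually nonnegative.

Fix a trajectory and a point $(x^*,\lambda^*)\in\Omega$, and write

$$
\Phi(y)=\mathcal L_\rho(y,\lambda^*)-\mathcal L_\rho(x^*,\lambda^*),\qquad r=A\hat x-b .
$$

The function $\Phi$ is convex, $\Phi(x^*)=0$, and $g=\nabla\Phi(\hat x)+A^*(\bar\lambda-\lambda^*)$. The saddle point property gives $f(\hat x)-f(x^*)+\langle\lambda^*,r\rangle\ge0$. Hence

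$$
\Phi(\hat x)\ge\frac\rho2\|r\|^2,\qquad |f(\hat x)-f(x^*)|\le\Phi(\hat x)+\|\lambda^*\|\,\|r\|. \tag{2.3}
$$

The proof is built on the vector $w$ and the polynomial $p$ defined by

$$
w=ct(\hat x-x^*)+t^2\dot{\hat x},\qquad
p=t^2+ct\eta=t^2-\frac{\alpha\gamma}3\,t-\frac{(\alpha+3)\beta_0}3 .
$$

The primal equation gives $\dot{\hat x}=(1+\dot\beta-\alpha\beta/t)\dot x-\beta\xi(g+\epsilon x)$. Since $ct\eta=t^2\dot\beta+(c-\alpha)t\beta$, it follows that

$$
w=ct(x-x^*)+p\dot x-t^2\beta\xi\,(g+\epsilon x). \tag{2.4}
$$

By (2.4) and $Ax^*=b$, the large bracket in (2.1) equals $Aw/(ct)$. The dual equation therefore reads

$$
ct\Big(\ddot\lambda+\frac\alpha t\dot\lambda\Big)=\xi Aw=\xi\,(ct\,r+t^2\dot r). \tag{2.5}
$$

For a scalar function $m$ and a curve $u$, let

$$
Q_m[u]=\frac m2\|\dot u\|^2+ct\langle u,\dot u\rangle+\frac{c(\alpha-1)}2\|u\|^2 .
$$

We define the energy $E$ and the nonnegative quantity $D$ by

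$$
E=t^2\xi\,\Phi(\hat x)+Q_p[x-x^*]+Q_{t^2}[\lambda-\lambda^*],\qquad
D=t^2\big(\xi\Phi(\hat x)+\|\dot x\|^2+\|\dot\lambda\|^2\big).
$$

**Lemma 1.** *Under Assumption 2.1, there is $\kappa>0$ such that for all large $t$,*

$$
E\ge\kappa\big(D+\|x-x^*\|^2+\|\lambda-\lambda^*\|^2\big), \tag{2.6}
$$

$$
\dot E+\frac\kappa tD\le-\xi\epsilon\,\langle x,\,ct(x-x^*)+p\dot x\rangle+\frac\beta4(t\xi\epsilon)^2\|x\|^2 . \tag{2.7}
$$

**Proof.** Let $m$ be $p$ or $t^2$, so that $m=t^2+\mathcal O(t)$ and $\dot m=2t+\mathcal O(1)$. As a quadratic form in $(t\dot u,u)$, the expression $2Q_m[u]$ has a matrix that tends to

$$
\begin{pmatrix}1&c\\ c&c(\alpha-1)\end{pmatrix}.
$$

This matrix is positive definite because $0<c<\alpha-1$. This proves (2.6).

The product rule gives

$$
\frac d{dt}Q_m[u]=\Big\langle\ddot u+\frac\alpha t\dot u,\ ct\,u+m\dot u\Big\rangle-d_m\|\dot u\|^2,
$$

where

$$
d_m=\frac{\alpha m}t-\frac{\dot m}2-ct=\frac{\alpha-3}3\,t+\mathcal O(1).
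$$

We now differentiate the three terms of $E$. For large $t$,

$$
\begin{aligned}
\frac d{dt}\big(t^2\xi\Phi(\hat x)\big)&\le\xi\langle\nabla\Phi(\hat x),w\rangle-\delta t\xi\Phi(\hat x),\\
\frac d{dt}Q_p[x-x^*]&=-\xi\langle g,w\rangle-d_p\|\dot x\|^2-t^2\beta\xi^2\langle g,g+\epsilon x\rangle-\xi\epsilon\langle x,\,ct(x-x^*)+p\dot x\rangle,\\
\frac d{dt}Q_{t^2}[\lambda-\lambda^*]&=\xi\langle A^*(\bar\lambda-\lambda^*),w\rangle-d_{t^2}\|\dot\lambda\|^2 .
\end{aligned}
$$

The first line uses (2.2) and $0\le\Phi(\hat x)\le\langle\nabla\Phi(\hat x),\hat x-x^*\rangle$. The second uses the primal equation and (2.4). The third uses (2.5) and $ct(\lambda-\lambda^*)+t^2\dot\lambda=ct(\bar\lambda-\lambda^*)$.

When the three lines are added, the terms containing $w$ cancel. Finally, $\beta\ge0$ for large $t$, and

$$
-\langle g,g+\epsilon x\rangle=\tfrac14\epsilon^2\|x\|^2-\|g+\tfrac12\epsilon x\|^2\le\tfrac14\epsilon^2\|x\|^2 .
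$$

So (2.7) holds for large $t$ whenever $0<\kappa<\min\{\delta,(\alpha-3)/3\}$. ∎

Although $\dot\xi$ need not be continuous, $E$ is differentiable everywhere and the terms of (2.7) other than $\dot E$ are continuous. The mean value theorem therefore allows us to integrate (2.7). The same applies to (3.2) below.

**Lemma 2.** *Under Assumption 2.1, for every sufficiently large $T$ there is $C>0$ such that*

$$
t^2\xi(t)\|r(t)\|\le C\Big(1+\max_{[T,t]}\sqrt E\Big)\qquad(t\ge T).
$$

**Proof.** Put $q=c\big(t\dot\lambda+(\alpha-1)(\lambda-\lambda^*)\big)$ and $z=t^2\xi r-q$. Equation (2.5) says that $\dot q=\xi(ct\,r+t^2\dot r)$. Hence, on $[T,+\infty)$,

$$
\dot z=-\frac\sigma t\,(z+q),\qquad\text{where }\ \sigma=c-2-\frac{t\dot\xi}\xi>0 .
$$

Let $s$ maximize $\|z\|$ on $[T,t]$. If $s>T$, then $\langle z(s),\dot z(s)\rangle\ge0$. This gives $\|z(s)\|^2\le-\langle z(s),q(s)\rangle$, so $\|z(s)\|\le\|q(s)\|$. Whether $s=T$ or $s>T$, we obtain

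$$
t^2\xi(t)\|r(t)\|\le\|z(t)\|+\|q(t)\|\le\|z(T)\|+2\max_{[T,t]}\|q\| .
$$

By (2.6), $\|q\|$ is at most a constant multiple of $\sqrt E$. ∎

**Theorem 1.** *Let Assumption 2.1 hold and let $\epsilon\equiv0$. Then every trajectory of (2.1) is bounded, and the following estimates hold for every $(x^*,\lambda^*)\in\Omega$.*

**(Integral estimates)**

$$
\int_{t_0}^{\infty}t\xi\,\Phi(\hat x)\,dt<\infty,\qquad
\int_{t_0}^{\infty}t\big(\|\dot x\|^2+\|\dot\lambda\|^2\big)dt<\infty,\qquad
\int_{t_0}^{\infty}t\xi\,\|A\hat x-b\|^2dt<\infty .
$$

**(Pointwise estimates)**

$$
\Phi(\hat x)+\|A\hat x-b\|+|f(\hat x)-f(x^*)|=\mathcal O\Big(\frac1{t^2\xi(t)}\Big),\qquad
\|(\dot x,\dot\lambda)\|=\mathcal O\Big(\frac1t\Big).
$$

**Proof.** For large $t$, Lemma 1 gives $E\ge0$ and $\dot E+\kappa D/t\le0$. Therefore

$$
\sup_{t\ge t_0}E(t)<\infty,\qquad\int_{t_0}^\infty\frac{D(t)}t\,dt<\infty . \tag{2.8}
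$$

The second bound and (2.3) give the integral estimates. The first bound and (2.6) show that $(x,\lambda)$ and $D$ are bounded, which gives the rates for $\Phi(\hat x)$ and for the velocity. Lemma 2 gives the rate for $A\hat x-b$, and (2.3) then gives the rate for the objective. ∎

**Remark 1.** The energy $E$ is the function $E_{\lambda^*}$ of [8] plus the single term $\frac\alpha3t\eta\|\dot x\|^2$. This correction is what eliminates $\langle g,\dot x\rangle$ from the derivative.

## 3. Primal-dual dynamical system with Tikhonov regularization

### 3.1. Fast convergence rates

The hypothesis on $\epsilon$ is the one made in [8], which takes it from [1].

**Assumption 3.1.** The function $\epsilon\ge0$ is $\mathcal C^1$, nonincreasing, and tends to $0$. For some $M>1$,

$$
2\dot\epsilon+M|\beta|\,\xi\epsilon^2\le0\qquad\text{for all large }t. \tag{3.1}
$$

For $\ell\in\mathbb R$, define

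$$
E_\ell=E+\tfrac12\,p\,\xi\epsilon\,\big(\|x\|^2-\ell\big).
$$

**Lemma 3.** *Let Assumptions 2.1 and 3.1 hold, and let $T$ be sufficiently large. If $t\ge T$ and $\|x(t)\|^2\ge\ell$, then*

$$
\dot E_\ell+\frac\kappa tD\le\frac c2\big(\|x^*\|^2-\ell\big)\,t\xi\epsilon+\frac{\ell\beta}4\,(t\xi\epsilon)^2 . \tag{3.2}
$$

**Proof.** Add the derivative of $E_\ell-E$ to both sides of (2.7). The terms $p\xi\epsilon\langle x,\dot x\rangle$ cancel. Since $2\langle x,x-x^*\rangle\ge\|x\|^2-\|x^*\|^2$, the left side of (3.2) is at most its right side plus

$$
\Big[\frac\epsilon2\big((p\xi)'-ct\xi\big)+\frac\xi4\big(2p\dot\epsilon+t^2\beta\xi\epsilon^2\big)\Big]\big(\|x\|^2-\ell\big).
$$

Both summands in the square bracket are nonpositive for large $t$. For the first, (2.2) gives

$$
\frac{(p\xi)'}{t\xi}\le\frac{\dot p}t+(c-2-\delta)\frac p{t^2}\longrightarrow c-\delta<c .
$$

For the second, use (3.1) and the fact that $t^2\le Mp$ for large $t$. ∎

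From now on $T$ is so large that Lemmas 1–3 apply and $p>0$ on $[T,+\infty)$. We write

$$
I(t)=\int_{t_0}^ts\,\xi(s)\epsilon(s)\,ds,\qquad J(t)=\int_{t_0}^t\big(s\,\xi(s)\epsilon(s)\big)^2ds .
$$

**Theorem 2.** *Let Assumptions 2.1 and 3.1 hold. For every trajectory of (2.1) and every $(x^*,\lambda^*)\in\Omega$, the following statements are true.*

*(i) If $\int_{t_0}^\infty t\xi\epsilon\,dt<\infty$, then all conclusions of Theorem 1 hold, and $\int_{t_0}^\infty t\xi\epsilon\|x\|^2dt<\infty$.*

*(ii) If $\int_{t_0}^\infty\frac{\xi\epsilon}t\,dt<\infty$, then $(\dot x,\dot\lambda)\to0$, $\ \xi\Phi(\hat x)\to0$ and $\xi\|A\hat x-b\|\to0$.*

**Proof.** With $\ell=0$, inequality (3.2) holds for all $t\ge T$, and $E\le E_0$. Integration gives

$$
E(t)+\kappa\int_T^t\frac{D(s)}s\,ds\le E_0(T)+\frac c2\|x^*\|^2I(t). \tag{3.3}
$$

(i) Here $I$ is bounded, so (2.8) holds. The proof of Theorem 1 used $\epsilon\equiv0$ only to obtain (2.8), so its conclusions follow. The additional integral is finite because $x$ is bounded.

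(ii) By dominated convergence,

$$
\frac{I(t)}{t^2}=\int_{t_0}^t\Big(\frac st\Big)^2\,\frac{\xi(s)\epsilon(s)}s\,ds\longrightarrow0 .
$$

Since $I$ is nondecreasing, (3.3) gives $\max_{[T,t]}E=o(t^2)$. The three limits now follow from (2.6) and Lemma 2. ∎

### 3.2. Strong convergence of the trajectory

In this subsection $x^*$ is the unique element of least norm of the nonempty closed convex set $S$. Choose any $(y,\lambda^*)\in\Omega$. Then $\mathcal L(x^*,\cdot)\equiv f(y)=\min\mathcal L(\cdot,\lambda^*)$, so $(x^*,\lambda^*)\in\Omega$ and the preceding results apply to this pair.

**Theorem 3.** *Let Assumptions 2.1 and 3.1 hold, and suppose that*

$$
\int_{t_0}^\infty\frac{\xi\epsilon}t\,dt<\infty,\qquad
\liminf_{t\to\infty}\xi(t)>0,\qquad
t^2\xi\epsilon\to\infty,\qquad
\frac{J}{t^2\xi\epsilon}\to0 .
$$

*Then every trajectory of (2.1) satisfies $\liminf_{t\to\infty}\|x(t)-x^*\|=0$. If $x(t)$ eventually stays in the open ball $B(0,\|x^*\|)$, or eventually stays in its complement, then $\|x(t)-x^*\|\to0$.*

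**Proof.** Theorem 2(ii), (2.3) and $\liminf\xi>0$ give $\hat x-x\to0$, $A\hat x\to b$ and $f(\hat x)\to f(x^*)$. We first show that

$$
t_n\to\infty\ \text{ and }\ \limsup_{n\to\infty}\|x(t_n)\|\le\|x^*\|
\quad\Longrightarrow\quad\|x(t_n)-x^*\|\to0 . \tag{3.4}
$$

Let $y$ be a weak cluster point of the bounded sequence $x(t_n)$. It is also a weak cluster point of $\hat x(t_n)$, so $Ay=b$. Weak lower semicontinuity gives $f(y)\le f(x^*)$ and $\|y\|\le\|x^*\|$, which forces $y=x^*$. Thus $x(t_n)\rightharpoonup x^*$, and

$$
\limsup_{n\to\infty}\|x(t_n)-x^*\|^2=\limsup_{n\to\infty}\|x(t_n)\|^2-\|x^*\|^2\le0 .
$$

This proves (3.4).

**Case I:** $\|x(t)\|\ge\|x^*\|$ for all large $t$. Integrate (3.2) with $\ell=\|x^*\|^2$. Since $E\ge0$ and $\beta$ is bounded, there is a constant $C$ such that for large $t$,

$$
0\le\tfrac12\,p\,\xi\epsilon\,\big(\|x\|^2-\|x^*\|^2\big)\le E_\ell\le C(1+J)=o(t^2\xi\epsilon).
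$$

As $p/t^2\to1$, we get $\|x(t)\|\to\|x^*\|$. So (3.4) applies to every sequence $t_n\to\infty$, and $x(t)\to x^*$.

**Case II:** there are times $t_n\to\infty$ with $\|x(t_n)\|<\|x^*\|$. Then (3.4) gives $\liminf\|x(t)-x^*\|=0$. If the trajectory eventually stays in the ball, (3.4) applies to every sequence $t_n\to\infty$, and again $x(t)\to x^*$. ∎

The three theorems of [8] are now proved. The intermediate levels $\ell$ give one more result.

**Corollary 1.** *In addition to the hypotheses of Theorem 3, suppose that $K:=\limsup_{t\to\infty}I/(t^2\xi\epsilon)$ is finite. Then $\|x(t)-x^*\|\to0$ for every trajectory of (2.1).*

**Proof.** Fix a real number $\ell<\|x^*\|^2$. By (3.4), no sequence $t_n\to\infty$ can satisfy $\|x(t_n)\|^2<\ell$ for all $n$. Hence (3.2) holds for all large $t$. Integrating it and using $E\ge0$, we find a constant $C_\ell$ such that for large $t$,

$$
p\,\xi\epsilon\,\big(\|x\|^2-\ell\big)\le c\big(\|x^*\|^2-\ell\big)I+C_\ell(1+J).
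$$

Therefore $\limsup\|x(t)\|^2\le\ell+cK(\|x^*\|^2-\ell)$. Let $\ell\uparrow\|x^*\|^2$ and apply (3.4). ∎

**Remark 2.** For $\xi=t^\mu$ and $\epsilon=t^{-\nu}$, the extra hypothesis of Corollary 1 is automatic. Indeed, $t^2\xi\epsilon\to\infty$ means $2+\mu-\nu>0$, and then $K=1/(2+\mu-\nu)$. All the hypotheses on $\xi$ and $\epsilon$ hold when $0\le\mu<\frac{2\alpha}3-2$ and $\mu+1<\nu<\mu+2$. This range contains the choices $\xi=1$ and $\nu\in\{1.1,\,1.5\}$ made in the numerical experiments of [8].

**Remark 3.** The condition $t^2\xi\to\infty$ of [8, Theorem 2(i)] was not needed. Positivity of $\rho$ was used only for the integral of $t\xi\|A\hat x-b\|^2$, so every other conclusion also holds for $\rho=0$.

## 4. Conclusion

The dual equation of (2.1) is driven by the vector $w=ct(\hat x-x^*)+t^2\dot{\hat x}$. Giving the primal kinetic energy the weight $p=t^2+ct\eta$ makes the same vector appear in the derivative of each part of the energy, and these contributions cancel. The rates and the strong convergence theorem of [8] follow by integrating the resulting inequality, together with a maximum argument for feasibility and one weak compactness step. For power-law coefficients satisfying the hypotheses of Theorem 3, the whole primal trajectory converges to the minimum-norm solution without a ball condition.
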